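# One Spectrum, Unknown Order: The Data–Memory Cost of Names in Autoregressive Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a predictor pay to find out which parameters matter and to remember where they are? The data–memory law of Yang and Li (2026) treats this information as public and leaves open the case in which it must be learned. We study the minimax risk when coordinates arrive under unknown names. For every source, the memory term is reverse water filling plus an explicit naming cost, governed by the vocabulary curve $V(x)=\sum_i\min\{1,xp_i\}$. Our upper and lower bounds use the same bit budget and agree up to a constant factor in risk. A matching data term completes the law under a regularity condition on the frequencies.

Hiding the order can raise the risk to its cube root, and never further. For power-law energies, it costs nothing under Zipf frequencies with exponent above one. At the boundary exponent it costs a factor $\log\log B$ in memory and nothing in data. Re-pairing the energies and frequencies of a free source can make it cost a full logarithm in both resources. One learner that knows no ordering, frequencies, individual radii, or exponent attains all these power-law rates.

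## 1 Introduction

A predictor that stores a thousand facts must also recognize the queries to which they apply. How much of its data and memory go into this second task?

Yang and Li (2026) study a source in which coordinate $i$ is queried with probability $p_i$ and has an unknown logit in $[-R_i,R_i]$. They show that the energies $q_i=p_iR_i^2$ determine the minimax risk with $n$ samples and $B$ retained bits. Each coordinate's pair $(p_i,R_i)$ is public, so the decoder knows where every stored bit belongs. Their adaptive theorem drops knowledge of the decay exponent but keeps the ordering. They pose learning the ordering and the frequencies as an open direction.

We remove this side information. Each coordinate appears under an arbitrary name, and everything the decoder knows about the names must fit in the $B$ bits. A learner can either write names down, which is expensive, or let some names receive values meant for others.

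The vocabulary curve measures the best compromise. Suppose that one unit of rate is worth $\tau$ units of risk. A spurious value of size $r$ on coordinate $j$ can be tolerated at cost $p_jr^2$, or suppressed at cost about $\tau$. Coordinate $j$ therefore counts as $\min\{1,p_jr^2/\tau\}$ of a competitor, and there are $V(r^2/\tau)$ competitors in all. We prove that storing $m$ values of size $r$ costs an additional $m\log_2(eV(r^2/\tau)/m)$ bits, and that these costs add over scales. The number of possible names plays no role.

- **A law for hidden names.** We determine the memory term for every source, and the joint data–memory risk for every source with regular frequencies.
- **The limits of the spectral law.** The hidden-order risk is at most the cube root of the known-order risk, up to a constant, and this is attained. Even the energy and frequency multisets together do not determine the rates.
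- **Adaptation without an ordering.** One learner attains the optimal power-law rates. For Zipf exponents above one, these are the rates previously obtained with a known ordering.

## 2 Related Work

**Finite-rate estimation.** Zhu and Lafferty (2018) obtain adaptive storage–risk trade-offs over Sobolev ellipsoids. Yang and Li (2026) treat general spectra with randomly observed coordinates, and Ergen (2026) conjectures a similar law for Markov sources. The position of each parameter is public in all three. Transform coding of unordered coefficients spends a logarithmic factor on positions (Donoho, 1996).

**Filters and factual memory.** Approximate membership needs about $\log_2(1/\varepsilon)$ bits per key at false-positive rate $\varepsilon$ (Carter et al., 1978). Values can be stored without their keys when other queries may be answered arbitrarily (Chazelle et al., 2004; Dietzfelbinger and Pagh, 2008). Our use of cheap false positives comes from this literature.

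The closest rate–distortion result is that of Guo and Li (2026). They characterize the memory per key for membership testing by a KL divergence between score distributions, and show that false positives are part of an optimal code. Xu et al. (2026) study a related recall–hallucination trade-off. Wang et al. (2026) analyze uniformly random facts and note the address cost separately. In our problem the learner chooses what to store, values occur at many scales, and the query distribution is itself hidden from the decoder.

| Study | Stored object | Information about queries | Conclusion |
|---|---|---|---|
| Talbot and Talbot (2007) | A given discrete map | Prescribed error probabilities | Space in terms of value entropy and error rate |
| Bercea et al. (2022) | A given set | Oracle for each name's probabilities | Near-optimal weighted filters |
| Guo and Li (2026) | A given set | Two classes, keys and non-keys | Exact asymptotic bits per key |
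| Yang and Li (2026) | Logits learned from samples | Public ordering and radii | Risk from one spectrum |
| This work | Logits learned from samples | None attached to names | Risk at finite $(n,B)$ with an explicit naming cost |

**Sparse estimation and occupancy.** The penalty $a\log(eN/a)$ for finding $a$ signals among $N$ equally observed coordinates is classical (Donoho and Johnstone, 1994; Birgé and Massart, 2001). Our data term applies it to each frequency level, with the levels themselves estimated. The curve $V$ and its behavior at Zipf exponent one are familiar from occupancy theory (Gnedin et al., 2007). Our memory bounds follow the random-coding and sphere-covering pattern of Shannon (1959).

## 3 The Vocabulary Curve: Minimax Risk with Hidden Names

### Problem setup

**Profiles.** We work in the value experiment of Yang and Li, in which the queried coordinate is observed. A *profile* is a finite or countable list $(p_i,R_i)_{i\in\mathcal I}$ with $p_i>0$, $\sum_ip_i=1$, and radii $0\le R_i\le R$, not all zero. Put $q_i=p_iR_i^2$ and
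$$
\Phi_\mu(t)=\sum_i\min\{q_i,t\},\qquad
\mathcal B_\mu(\tau)=\tfrac12\sum_i\log_2^+\frac{q_i}{\tau},\qquad
D_q(B)=\Phi_\mu(\tau_B),
$$
where $\mathcal B_\mu(\tau_B)=B$ and $\tau_0=\max_iq_i$. Their Theorem 3.1 states that the known-order minimax risk satisfies
$$
\mathfrak R^*_{\rm value}(n,B)\asymp_R\Phi_\mu(1/n)+D_q(B). \tag{3.1}
$$
They assume positive radii, but zero radii do not affect the proof.

**Hidden names.** Fix a finite or countable name set $\mathcal U$ with $|\mathcal U|\ge|\mathcal I|$. An *instance* has three parts:

- an injection $\nu:\mathcal I\to\mathcal U$;
- a probability vector $p'$ with $p_i/2\le p_i'\le2p_i$;
- logits $|\theta_i|\le R_i$.

A sample is $(\nu(I),Y)$, where $I\sim p'$, $Y\mid I\sim\operatorname{Ber}(\sigma(\theta_I))$, and $\sigma$ is the sigmoid.

**Learners.** An encoder maps $n$ independent samples to one of $2^B$ states, for an integer $B\ge0$. A decoder maps the state and a name to a logit in $[-R,R]$. Both may use the profile and a public random seed independent of the instance and data.

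Let $\mathfrak R^{\rm hid}(n,B)$ be the minimax expected excess cross-entropy over instances. Write $\mathfrak R^{\rm hid}(n,\infty)$ when the state is unrestricted.

**The memory term.** Define
$$
V(x)=\sum_j\min\{1,xp_j\},\qquad \psi(m,v)=m\log_2\frac{ev}{m},\qquad\psi(0,v)=0.
$$
For integer $x$, $V(x)$ is within a constant factor of the expected number of distinct names in $x$ samples.

Put $r_k=R2^{-k}$ for $k\ge0$. A coordinate with $R_i>0$ has *radius level* $k(i)=k$ if $r_k/2<R_i\le r_k$. Call $(A,\tau)$ *admissible* if $\tau>0$ and $A\subseteq\{i:q_i>\tau\}$. Let $m_k$ count the members of $A$ at radius level $k$, and put $V_k=V(r_k^2/\tau)$. The bit cost and distortion of the pair are
$$
\mathcal B(A,\tau)=\frac12\sum_{i\in A}\log_2\frac{q_i}\tau+\sum_k\psi(m_k,V_k),\qquad
\mathcal D(A,\tau)=|A|\tau+\sum_{i\notin A}q_i .
$$
The first sum in $\mathcal B$ pays for values and the second for names. Set
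$$
D(B)=\inf\{\mathcal D(A,\tau):(A,\tau)\text{ admissible},\ \mathcal B(A,\tau)\le B\}.
$$
Without the naming cost this infimum is $D_q(B)$, so $D(B)\ge D_q(B)>0$.

**The data term.** Frequency level $l\ge0$ consists of the $N_l$ coordinates with $2^{-l-1}<p_i\le2^{-l}$. For finite $A$, let $a_l$ count its members at level $l$. Set
$$
S(n)=\inf_A\Big\{\sum_{i\notin A}q_i+\frac1n\sum_l\psi(a_l,N_l)\Big\}\ \ge\ \Phi_\mu(1/n).
$$
For $\Lambda\ge2$, a *$\Lambda$-envelope* is a positive sequence $H_l\ge N_l$ with $\Lambda^{-1}\le H_{l+1}/H_l\le\Lambda$. Define $S_H$ by replacing $N_l$ with $H_l$. Every profile has the $2$-envelope $H_l=2^{l+1}$.

A profile is *$\Lambda$-regular* if $N_{l'}\le\Lambda^{|l-l'|}N_l$ whenever $N_l>0$. Uniform, geometric, and exact Zipf frequencies are regular. The condition does not restrict the radii.

### 3.1 Values and Names Determine the Risk

**Theorem 3.1 (Data–memory law with hidden names).** *For every profile, name set, $\Lambda$-envelope $H$, $n\ge1$, and $B\ge0$,*
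$$
S(n)+D(B)\ \lesssim_R\ \mathfrak R^{\rm hid}(n,B)\ \lesssim_{R,\Lambda}\ S_H(n)+D(B), \tag{3.2}
$$
$$
\mathfrak R^{\rm hid}(2n,B)\ \lesssim_R\ \mathfrak R^{\rm hid}(n,\infty)+D(B). \tag{3.3}
$$
*In particular, $\lim_{n\to\infty}\mathfrak R^{\rm hid}(n,B)\asymp_RD(B)$ for every profile. For every $\Lambda$-regular profile,*
$$
\boxed{\mathfrak R^{\rm hid}(n,B)\asymp_{R,\Lambda}S(n)+D(B).}
$$
*The lower bound $D(B)$ holds even if $p'=p$, $\mathcal U=\mathcal I$, and the encoder is told the instance.*

The two resources face different competitors. During training, a coordinate is confused mainly with names of similar frequency. The decoder cannot see frequencies, so it must also avoid errors on the whole tail of rare names.

### 3.2 How Far the Risk Can Rise

**Theorem 3.2 (A sharp cube-root law).** *For every profile and all $n,B$,*
$$
\mathfrak R^{\rm hid}(n,B)\lesssim_R\mathfrak R^*_{\rm value}(n,B)^{1/3}.
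$$
*The exponent is optimal, as the following examples with $R=1$ show.*

1. *For each $B$, some finite profile has $\mathfrak R^{\rm hid}(n,B)\asymp2^{-B}$ and $\mathfrak R^*_{\rm value}(n,B)\asymp2^{-3B}$ for all $n\ge2^{3B}$.*
2. *For each $\alpha>1$, one fixed profile has $D(B)\asymp_\alpha D_q(B)^{\alpha/(\alpha+2)}$ for all $B$.*

Keeping false positives at level $\varepsilon$ takes about $\log_2(1/\varepsilon)$ bits from each stored value. This multiplies its squared error by $\varepsilon^{-2}$. Balancing $\varepsilon$ against $\varepsilon^{-2}D_q(B)$ gives the cube root.

### 3.3 When the Ordering Is Free

In this subsection $\mathcal I=\mathbb N$ and $n,B\ge16$. Constants may depend on the profile.

**Theorem 3.3 (Power-law energies).** *Let $q_j\asymp j^{-(1+\chi)}$ with $\chi>0$.*

1. *If $p_j\asymp j^{-\alpha}$ with $1<\alpha\le1+\chi$, then*
$$\mathfrak R^{\rm hid}(n,B)\asymp n^{-\chi/(1+\chi)}+B^{-\chi}.$$
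2. *If $p_j\asymp j^{-1}\ln^{-\beta}(j+1)$ with $\beta>1$, then*
$$\mathfrak R^{\rm hid}(n,B)\asymp n^{-\chi/(1+\chi)}+(B/\ln\ln B)^{-\chi}.$$
3. *For arbitrary frequencies,*
$$\mathfrak R^{\rm hid}(n,B)\lesssim (n/\ln n)^{-\chi/(1+\chi)}+(B/\ln B)^{-\chi}.$$

In the first case, a bounded average number of bits per stored coordinate pays for both its value and its name, even when there are infinitely many possible names. In the second case, the data curve is unchanged and the memory curve is not.

Yang and Li show that block marginals do not determine their spectrum. With hidden names, the spectrum itself no longer determines the risk.

**Theorem 3.4 (Same energies and frequencies, different laws).** *For every $\chi>0$, there are two profiles with the same multiset of energies and the same multiset of frequencies whose risks satisfy*
$$
\mathfrak R^{\rm hid}_{\rm easy}\asymp n^{-\chi/(1+\chi)}+B^{-\chi},\qquad
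\mathfrak R^{\rm hid}_{\rm hard}\asymp (n/\ln n)^{-\chi/(1+\chi)}+(B/\ln B)^{-\chi}.
$$

## 4 Adaptation without an Ordering

The learner behind Theorem 3.1 uses the profile only to choose thresholds and a codebook distribution. Both can be selected from data, and the distribution can be stored in a short header.

**Theorem 4.1 (One learner for all profiles).** *For $n\ge3$ and $B\ge0$, there is a learner depending only on $(n,B,R)$ and the name set with the following guarantee. Take any profile, instance, $\Lambda$-envelope $H$, and admissible pair satisfying*
$$
\mathcal B(A,\tau)+\big(5+\log_2^+(R^2/\tau)\big)^2\le B .
$$
*Then its expected excess risk is at most*
$$
C_{R,\Lambda}\Big\{S_H(n)+\mathcal D(A,\tau)+\frac{\ln^2n}{n}\Big\}.
$$
*It attains every rate in Theorems 3.3 and 3.4.*

For Zipf exponents above one, this removes the known ordering, the known radii, and the exponent interval from Theorem 5.1 of Yang and Li. Theorem 3.4 shows that no learner can do so for all frequencies.

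## 5 Conclusion

The energy spectrum gives the cost of learning and storing values at known positions. When positions are hidden, the memory cost also depends on the vocabulary curve, evaluated at each radius scale. The added cost affects only constants for Zipf sources with exponent above one, and can raise the risk to its cube root in general.

# Appendix

## A Discussion, Scope, and Preliminaries

**Scope.** For irregular frequencies, (3.2) only brackets the data term, although the memory term and the separation (3.3) hold in full. The logarithmic part of the data lower bound uses the freedom to equalize frequencies within a level. Computation is unrestricted, as in (3.1), and we have not optimized constants.

**The public seed.** For infinite $\mathcal U$ a seed is needed: by compactness, finitely many fixed predictors are all nearly constant on some infinite set of names.

For finite $\mathcal U$, the argument of Newman (1991) removes it. There are $(2|\mathcal U|)^{n+1}$ combinations of a training set and a test sample, and each loss lies in $[0,R+1]$. By Hoeffding's inequality and a union bound, some list of $O(n^3\ln(2|\mathcal U|))$ seeds reproduces the mean loss on every combination within $(R+1)/n$. The encoder picks one seed privately and stores its index. This adds $3\log_2n+\log_2\log_2(2|\mathcal U|)+O(1)$ bits and $O_R(1/n)$ risk.

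**Loss.** For $f:\mathcal U\to[-R,R]$, write $f_i=f(\nu(i))$ and $\|f-\theta\|^2=\sum_ip_i(f_i-\theta_i)^2$. The divergence between Bernoulli laws with logits $z,z'\in[-R,R]$ lies between $c_R(z-z')^2$ and $(z-z')^2/8$. Excess cross-entropy is therefore $\asymp_R\|f-\theta\|^2$, and we work with the latter.

**Elementary facts.** The function $\psi(m,v)$ is nondecreasing in $v$ and in $m\in[0,v]$. Since $\ln(ex)\le x$,
$$
\psi(m,v)\le m\log_2(1/w)+wv\log_2e\qquad(w>0). \tag{A.1}
$$
The function $V$ is nondecreasing, $V(x)\le x$, and $V(x)/x$ is nonincreasing. For an admissible pair, each $i\in A$ with $k(i)\ge k$ contributes $1$ to $V_k$. Hence
$$
V_k\ge\sum_{k'\ge k}m_{k'}. \tag{A.2}
$$
For a binomial variable $T$ with mean $\bar T$, we use the Chernoff bounds
$$
\Pr(T\le\bar T/2)\le e^{-\bar T/8},\qquad \Pr(T\ge2\bar T)\le e^{-\bar T/8},\qquad \Pr(T\ge y)\le(e\bar T/y)^y.
$$

## B Proofs of the Lower Bounds

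### B.1 Memory

Put $C_0=2048e^{11}$, $\delta=1/(12C_0)$, and $\Delta=\delta^2D(B)/2$.

**Step 1: the prior.** Label the positive-energy coordinates $1,2,\dots$ by nonincreasing energy. Choose a prefix $[M]$ with $\sum_{i\notin[M]}q_i\le\Delta$. Then choose a finite set $F\supseteq[M]$ with $\sum_{j\notin F}p_j\le\Delta/(R^2M)$, and let $N=|F|$.

Take $p'=p$, fix a naming, and permute the names of $F$ uniformly. Independently, draw independent logits $\theta_i$ uniformly from $[R_i/2,R_i]$ for $i\in[M]$. All other logits are zero.

Fix a predictor $f$, put $Z_i=f(\nu(i))$, and let $\mathcal E=\{\|f-\theta\|^2\le\delta^2\Delta\}$. We will show that
$$
\Pr(\mathcal E)\le2^{-B-1}. \tag{B.1}
$$
Given its seed, a decoder has at most $2^B$ predictors. By (B.1), with probability at least $1/2$ all of them have loss above $\delta^2\Delta$. The Bayes loss is then at least $\delta^4D(B)/4$, whatever the encoder knows.

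**Step 2: a small family of witnesses.** On $\mathcal E$, the set $G=\{i\in[M]:|Z_i-\theta_i|\le\delta R_i\}$ satisfies $\sum_{i\notin G}q_i\le2\Delta$. Let $m\ge0$ be the largest integer with $|G\cap[2m]|\ge m$, and put $A=G\cap[2m]$. Maximality gives $|A|=m$.

Maximality also shows that the $s$-th element of $G\setminus A$ exceeds $2m+2s$. That element is preceded by at least $s$ indices outside $G$, so its energy is at most that of the $s$-th such index. Therefore
$$
\sum_{i\notin A}q_i\le4\Delta. \tag{B.2}
$$
Since $4\Delta<D(B)\le\sum_iq_i$, we have $m\ge1$. Thus $\mathcal E$ is covered by the events
$$
\mathcal E_A=\mathcal E\cap\{|Z_i-\theta_i|\le\delta R_i\text{ for all }i\in A\},
$$
where $A\subseteq[2m]\cap[M]$ has size $m\ge1$ and satisfies (B.2). There are at most $4^m$ such sets of size $m$.

**Step 3: the values.** Fix one such $A$, with radius-level counts $m_k$, and put $t=\Delta/m$. On $\mathcal E$, the inequality $Z_j^2\le2(Z_j-\theta_j)^2+2R_j^2$ gives
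$$
\sum_{i\in A}p_i(Z_i-\theta_i)^2+\sum_{j\in F\setminus A}p_jZ_j^2\le2\delta^2\Delta+8\Delta\le9mt. \tag{B.3}
$$
The density of $\theta_i$ is $2/R_i$, so for $i\in A$,
$$
\mathbb E_{\theta_i}\Big[\mathbf 1\{|Z_i-\theta_i|\le\delta R_i\}\,e^{-p_i(Z_i-\theta_i)^2/t}\Big]\le4\min\{\delta,\sqrt{t/q_i}\}.
$$
This expectation vanishes unless $Z_i\in J_{k(i)}$, where $J_k=(r_k/8,2r_k]$. Exponentiating (B.3) therefore yields
$$
\Pr(\mathcal E_A)\le(4e^9)^m\,\Gamma\prod_{i\in A}\min\{\delta,\sqrt{t/q_i}\}, \tag{B.4}
$$
where
$$
\Gamma=\mathbb E\Big[\mathbf 1\{Z_i\in J_{k(i)}\text{ for all }i\in A\}\prod_{j\in F\setminus A}e^{-p_jZ_j^2/t}\Big].
$$

**Step 4: the names.** Let $w_k$ be the fraction of the $N$ names on which $f$ lies in $J_k$. Each real number lies in at most four of these intervals, so $\sum_kw_k\le4$. Since $N(N-1)\cdots(N-m+1)\ge(N/e)^m$, the event inside $\Gamma$ has probability at most $e^m\prod_kw_k^{m_k}$.

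Condition on the names of $A$, and write $\mathbb E'$ for the conditional expectation. Suppose that $u_k$ of these names have $f\in J_k$, so that $\sum_ku_k\le4m$. Each remaining $Z_j$ lies in $J_k$ with probability at least $w_k-u_k/N$.

Put $v_{jk}=\min\{1,p_jr_k^2/t\}$ and $c=1/512$. From $1-e^{-x}\ge\frac12\min\{1,x\}$ and the fourfold overlap,
$$
1-e^{-p_jz^2/t}\ge c\sum_kv_{jk}\mathbf 1\{z\in J_k\}.
$$
The choice of $F$ gives $\sum_{j\notin F}v_{jk}\le1$. Hence $V(r_k^2/t)-2m\le\sum_{j\in F\setminus A}v_{jk}\le N$, and
$$
\sum_{j\in F\setminus A}\mathbb E'\big[1-e^{-p_jZ_j^2/t}\big]\ge c\sum_kw_kV(r_k^2/t)-12cm .
$$

A uniform permutation of fixed real numbers is negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative nondecreasing functions of distinct entries is at most the product of their means. Apply this to $(-Z_j^2)_{j\in F\setminus A}$ and use $1-y\le e^{-y}$. We obtain
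$$
\Gamma\le e^{2m}\prod_kw_k^{m_k}e^{-cw_kV(r_k^2/t)}. \tag{B.5}
$$

**Step 5: comparison with $D(B)$.** Let $\tau=t/\delta^2$ and $A'=\{i\in A:q_i>\tau\}$. Write $m_k'\le m_k$ for the level counts of $A'$, and $V_k=V(r_k^2/\tau)\le V(r_k^2/t)$. By $w_k\le1$ and (A.1) with $w=cw_k$,
$$
w_k^{m_k}e^{-cw_kV(r_k^2/t)}\le w_k^{m_k'}e^{-cw_kV_k}\le c^{-m_k'}2^{-\psi(m_k',V_k)}.
$$
The same bound is immediate if $w_k=0$. Also,
$$
\prod_{i\in A}\min\{\delta,\sqrt{t/q_i}\}=\delta^m\prod_{i\in A'}\sqrt{\tau/q_i}.
$$
Substituting into (B.4) and (B.5) gives $\Pr(\mathcal E_A)\le(C_0\delta)^m2^{-\mathcal B(A',\tau)}$.

The pair $(A',\tau)$ is admissible, and
$$
\mathcal D(A',\tau)\le m\tau+4\Delta=(\tfrac12+2\delta^2)D(B)<D(B).
$$
By the definition of $D(B)$, this forces $\mathcal B(A',\tau)>B$. Summing over $A$ gives $\Pr(\mathcal E)\le2^{-B}\sum_{m\ge1}3^{-m}$, which is (B.1). ∎

### B.2 Data

Sort the energies at frequency level $l$ as $q_{l,1}\ge\dots\ge q_{l,N_l}$, and put
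$$
e_{l,s}=\min\{q_{l,s},\ \ln(eN_l/s)/n\}.
$$
Let $a_l$ be the largest $s$ with $q_{l,s}>\ln(eN_l/s)/n$, or zero if there is none. Then $e_{l,s}\ge\ln(eN_l/a_l)/n$ for $s\le a_l$, and $e_{l,s}=q_{l,s}$ for $s>a_l$. Keeping the top $a_l$ coordinates of each level shows that $S(n)\le(\log_2e)\sum_{l,s}e_{l,s}$. We bound two parts of this sum by the risk.

**Ranks $s>N_l/16$.** These contribute at most $4\Phi_\mu(1/n)$. As in Yang and Li, fix the names, take $p'=p$, and give $\theta_i=\pm\min\{R_i,(np_i)^{-1/2}\}$ independent uniform signs. Flipping one sign changes the data law by KL divergence at most $1/2$. By Pinsker's inequality, each sign is missed with probability at least $1/4$. The Bayes loss is thus at least $\Phi_\mu(1/n)/4$.

**Ranks $s\le N_l/16$.** Let $p'$ equal the average frequency $\bar p_l$ on each level. Place each such coordinate in its own block of $b=\lfloor\sqrt{N_l/s}\rfloor\ge4$ coordinates from its level. The blocks can be disjoint because $\sum_{s\le N_l/16}\sqrt{N_l/s}\le N_l/2$.

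Give the distinguished coordinate, of radius $R_{l,s}$, the logit $z=\min\{R_{l,s},\sqrt{\ln b/(n\bar p_l)}\}$. All undistinguished logits are zero. Permute the names independently and uniformly within each block.

Condition on all other blocks. For each position of the signal, the KL divergence of the data law from the law with this block set to zero is at most $n\bar p_lz^2/8\le(\ln b)/8$. By Fano's inequality, every guess of the position fails with probability at least $1-\frac18-\frac{\ln2}{\ln b}\ge\frac38$.

Guess the name with the largest prediction. When this guess fails, the $p'$-weighted squared loss on the block is at least $\bar p_lz^2/2$. Finally, $\ln b\ge\frac14\ln(eN_l/s)$, so $\bar p_lz^2\ge e_{l,s}/4$. Summing over blocks and combining the two parts proves $\mathfrak R^{\rm hid}(n,\infty)\gtrsim_RS(n)$. ∎

## C Proofs of the Upper Bounds

**Reduced pairs.** For an admissible pair and $\lambda\ge1$, let $A_\lambda=\{i\in A:q_i>\lambda\tau\}$. The definitions, (A.2), and the monotonicity of $\psi$ give
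$$
\mathcal B(A_\lambda,\lambda\tau)\le\mathcal B(A,\tau)-\tfrac12|A_\lambda|\log_2\lambda,
$$
$$
\mathcal D(A_\lambda,\lambda\tau)\le\min\{\lambda\mathcal D(A,\tau),\ \mathcal D(A,\tau)+\Phi_\mu(\lambda\tau)\}. \tag{C.1}
$$
Call a pair *reduced* if $\mathcal B(A,\tau)+9|A|\le B$ and $\tau\ge R^2/n$. Taking $\lambda=\max\{4^9,R^2/(n\tau)\}$ turns any pair with $\mathcal B(A,\tau)\le B$ into a reduced pair of distortion at most
$$
4^9\mathcal D(A,\tau)+\Phi_\mu(R^2/n). \tag{C.2}
$$

**The codebook.** Fix a reduced pair, and abbreviate $m=|A|$, $\mathcal B=\mathcal B(A,\tau)$, and $\mathcal D=\mathcal D(A,\tau)$. If $m_k>0$, let $w_k$ be the largest power of two not exceeding $m_k/(2(V_k+m))$. Otherwise let $w_k=0$. Then
$$
\sum_kw_k\le\tfrac12,\qquad\sum_kw_kV_k\le\tfrac m2. \tag{C.3}
$$
Let $Q$ be the law that is uniform on $[-r_k,r_k]$ with probability $w_k$ and is zero with the remaining probability. The codebook consists of $f^1=0$ and predictors $f^2,\dots,f^{2^B}$ whose values at all names are independent draws from $Q$.

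**Lemma C.1 (Covering).** *For every instance, $\mathbb E\min_s\|f^s-\theta\|^2\le15\mathcal D$.*

*Proof.* We show that, for every $\lambda\ge1$,
$$
\Pr\big(\min_s\|f^s-\theta\|^2>6\lambda\mathcal D\big)\le e^{-\sqrt\lambda}.
$$
Integration then gives the constant $6(1+4/e)<15$. If $A_\lambda$ is empty, the zero predictor has loss at most $\lambda\mathcal D$ by (C.1). Assume that it is nonempty, so that $m\ge1$ and $B\ge9$.

Call a random predictor with values $Z_i$ *good* if
$$
p_i(Z_i-\theta_i)^2\le\lambda\tau\quad(i\in A_\lambda),\qquad X:=\sum_{j\notin A_\lambda}p_jZ_j^2/\tau\le2m .
$$
Its loss is then at most $2\mathcal D(A_\lambda,\lambda\tau)+4m\tau\le6\lambda\mathcal D$. The two conditions are independent.

For the first condition, put $M_k=\sum_{k'\ge k}m_{k'}$. By (A.2), $V_k/(V_k+m)\ge M_k/(2m)$. Also $\prod_kM_k^{m_k}\ge m!\ge(m/e)^m$. Hence
$$
\prod_kw_k^{m_k}\ge4^{-m}(2e)^{-m}\prod_k(m_k/V_k)^{m_k}=8^{-m}2^{-\sum_k\psi(m_k,V_k)}.
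$$
For $i\in A_\lambda$ we have $\sqrt{\lambda\tau/p_i}<R_i\le r_{k(i)}<2R_i$. Its constraint therefore holds with probability at least $\frac14w_{k(i)}\sqrt{\lambda\tau/q_i}$. The first condition thus has probability at least
$$
\sqrt\lambda\prod_{i\in A}\tfrac14w_{k(i)}\sqrt{\tau/q_i}\ \ge\ \sqrt\lambda\,32^{-m}2^{-\mathcal B}.
$$

For the second condition, put $y_j=\mathbb E[1-e^{-p_jZ_j^2/\tau}]\le\sum_kw_k\min\{1,p_jr_k^2/\tau\}$. By (C.3), $y_j\le1/2$ and $\sum_jy_j\le m/2$. Thus $\mathbb Ee^{-X}\ge\prod_j(1-y_j)\ge e^{-m}$, and
$$
\Pr(X\le2m)\ge e^{-m}-e^{-2m}\ge e^{-m}/2 .
$$

There are at least $2^{B-1}$ independent random predictors, and $2^{B-\mathcal B}\ge512^m$. The expected number of good ones is at least $\frac14\sqrt\lambda\,(16/e)^m\ge\sqrt\lambda$. The probability that there is none is at most $e^{-\sqrt\lambda}$. ∎

The encoder cannot compute the nearest codeword, because it does not know the frequencies attached to names. The next lemma shows that empirical frequencies suffice.

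**Lemma C.2 (Compression with unknown frequencies).** *Let $h:\mathcal U\to[-R,R]$ be a random predictor independent of the codebook. Let $\hat p$ be the empirical frequencies of $n$ fresh names, and let $\hat s$ be the first minimizer of $\sum_u\hat p(u)(f^s(u)-h(u))^2$. Then*
$$
\mathbb E\|f^{\hat s}-\theta\|^2\lesssim\mathbb E\|h-\theta\|^2+\mathcal D+\Phi_\mu(R^2/n).
$$

*Proof.* It suffices to bound $\mathbb E\|f^{\hat s}-h\|^2$. Split the weights using $p_i\le4\hat p_i+p_i\mathbf 1\{\hat p_i<p_i/4\}$.

For the first part, let $s^*$ minimize $\|f^s-\theta\|$. It is independent of $\hat p$, and $\mathbb E\hat p_i\le2p_i$. By the choice of $\hat s$ and Lemma C.1,
$$
\mathbb E\sum_i\hat p_i(f_i^{\hat s}-h_i)^2\le2\,\mathbb E\|f^{s^*}-h\|^2\le60\mathcal D+4\,\mathbb E\|h-\theta\|^2 .
$$

For the second part, condition on $h$ and $\hat p$, and fix $i$. Given all other codebook entries, $\mathbf 1\{\hat s=s\}$ is a nonincreasing function of $W_s=(f_i^s-h_i)^2$. Hence $\mathbb E[W_s\mathbf 1\{\hat s=s\}]\le\mathbb E[W_s]\Pr(\hat s=s)$. Summing over $s$ and using the symmetry of $Q$ gives
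$$
\mathbb E\big[(f_i^{\hat s}-h_i)^2\mid h,\hat p\big]\le h_i^2+\sum_kw_kr_k^2 .
$$
Moreover, $p_i\Pr(\hat p_i<p_i/4)\le p_ie^{-np_i/16}\le6\min\{p_i,1/n\}$. The second part is therefore at most
$$
6\sum_i\min\{p_i,1/n\}\,\mathbb Eh_i^2+6\,\frac{V(n)}n\sum_kw_kr_k^2 .
$$
The first term here is at most $12\Phi_\mu(R^2/n)+12\,\mathbb E\|h-\theta\|^2$. Since $r_k^2/\tau\le n$, we have $r_k^2V(n)/n\le\tau V_k$. By (C.3), the second term is at most $3m\tau\le3\mathcal D$. ∎

**Threshold estimators.** Choose thresholds
$$
t_j\in\{1,\dots,\lceil\ln(2en)\rceil,\infty\},\qquad0\le j\le\log_2n .
$$
Suppose that a name appears $T\ge1$ times with mean label $\bar Y$. Let $\hat l$ be the frequency level of $T/n$, and set
$$
\hat\eta=(\bar Y-\tfrac12)\,\mathbf 1\{T(\bar Y-\tfrac12)^2>4t_{\hat l}\}.
$$
Set $\hat\eta=0$ for unseen names. The predictor $h$ projects $\frac12+\hat\eta$ onto $[\sigma(-R),\sigma(R)]$ and takes the logit.

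**Lemma C.3 (Estimation).** *For every $\Lambda$-envelope $H$, some choice of thresholds gives $\mathbb E\|h-\theta\|^2\lesssim_{R,\Lambda}S_H(n)$ on every instance.*

*Proof.* Replacing $H_l$ by $\min\{H_l,2^{l+1}\}$, assume that $H_l\le2^{l+1}$. Choose $A$ attaining $S_H(n)$ within a factor two. Remove from $A$ all levels with $n2^{-l}<x_0:=16\log_2(4\Lambda)$. Each removed coordinate has energy at most $R^2x_0/n$, and $\psi(a_l,H_l)\ge a_l$, so this costs a constant factor.

Take $t_j=\min\lceil\ln(eH_l/a_l)\rceil$ over levels with $a_l>0$ and $|l-j|\le2$. An empty minimum is $\infty$. These thresholds lie in the permitted set.

**Step 1: one coordinate.** Put $\eta=\sigma(\theta_i)-\frac12$ and $\xi=\bar Y-\sigma(\theta_i)$. We have $|h_i-\theta_i|\le C_R|\hat\eta-\eta|$. Given $T\ge1$ and $t=t_{\hat l}$,
$$
\mathbb E[(\hat\eta-\eta)^2\mid T]\le9\min\{\eta^2,t/T\}+2e^{-t}/T. \tag{C.4}
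$$
Indeed, if $T\eta^2\le t$, crossing the threshold requires $T\xi^2>t$. Hoeffding's inequality gives
$$
\mathbb E[T\xi^2;\,T\xi^2>t]\le(2t+1)e^{-2t}\le2e^{-t}.
$$
If $T\eta^2>t$, use $(\hat\eta-\eta)^2\le2\xi^2+8t/T$ and $\mathbb E\xi^2\le1/(4T)$. When $T=0$ the error is $\eta^2$, which we include in the first term of (C.4).

**Step 2: missed signals.** We sum the first term with weights $p_i$. Coordinates outside $A$ contribute $O(\sum_{i\notin A}q_i)$.

Let $i\in A$ have level $l$. If $np_i/4\le T_i\le4np_i$, then $|\hat l_i-l|\le2$ and $p_it/T_i\le8\ln(eH_l/a_l)/n$. The complementary event has probability at most $2e^{-np_i/16}$, so it contributes $O(q_ie^{-np_i/16})=O(R^2/n)$. The total is $O(S_H(n))$.

**Step 3: false discoveries.** Since $e^{-t_j}\le\sum_{|l-j|\le2}a_l/H_l$, the second term of (C.4) contributes at most
$$
2\sum_l\frac{a_l}{H_l}\sum_i\mathbb E\Big[\frac{p_i}{T_i};\ \frac{x_l}8<T_i\le4x_l\Big],\qquad x_l=n2^{-l}.
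$$
Fix $l$ with $a_l>0$, so that $x=x_l\ge x_0$. Level $l+d$ has at most $\Lambda^{|d|}H_l$ coordinates. For each of them, $\mathbb ET_i\in[2^{-d}x/4,\,2^{1-d}x]$, and $p_i/T_i\le2^{3-d}/n$ on the displayed event.

For $d\ge11$, that event has probability at most $(16e2^{-d})^{x/8}$. For $d\le-11$, it has probability at most $\exp(-2^{|d|}x/32)$. Both bounds are at most $2^{-|d|x/16}\le(4\Lambda)^{-|d|}$. The inner sum is therefore $O_\Lambda(H_l/n)$, and the total is $O_\Lambda(|A|/n)=O_\Lambda(S_H(n))$. ∎

**Proof of Theorem 3.1.** Appendix B gives the lower bounds.

For (3.3), fit any estimator on $n$ samples and compress it with Lemma C.2 on $n$ more. Use (C.2) and take infima over estimators and pairs. The extra term satisfies $\Phi_\mu(R^2/n)\lesssim_R\mathfrak R^{\rm hid}(n,\infty)$ by Appendix B.2.

Lemma C.3 and $S_H(\lfloor n/2\rfloor)\le3S_H(n)$ then give the upper bound in (3.2) for $n\ge2$. For $n=1$, the zero predictor suffices. The limit statement follows from $S_H(n)\to0$.

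For a regular profile, $H_l=\sup_{l'}\Lambda^{-|l-l'|}N_{l'}$ is a $\Lambda$-envelope equal to $N_l$ on nonempty levels. For this envelope $S_H=S$, which proves the boxed law. ∎

## D Proofs of the Scaling Consequences

**Lemma D.1 (A general naming bound).** *Let $\tau>0$, $0<\varepsilon\le1$, and $m=\#\{i:q_i>\tau\}$. Some admissible pair $(A,\tau')$ with $\tau'\ge\tau$ satisfies*
$$
\mathcal B(A,\tau')\le\mathcal B_\mu(\tau)+m\log_2(4/\varepsilon),\qquad\mathcal D(A,\tau')\le\Phi_\mu(\tau)+\varepsilon R^2 .
$$

*Proof.* If $m=0$, take $(\emptyset,\tau)$. Otherwise take $\tau'=\tau+\varepsilon R^2/m$ and $A=\{i:q_i>\tau'\}$. The distortion is $\Phi_\mu(\tau')\le\Phi_\mu(\tau)+m(\tau'-\tau)$. Also $V(r_k^2/\tau')\le4^{-k}m/\varepsilon$. By (A.1) with $w=\varepsilon$, the naming cost is at most $m\log_2(1/\varepsilon)+\frac43m\log_2e$, and $\frac43\log_2e<2$. ∎

**Proof of Theorem 3.2.** For memory, apply Lemma D.1 with $\varepsilon=(D_q(B)/R^2)^{1/3}$ and $\tau=16\tau_B/\varepsilon^2$. Then
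$$
\mathcal B_\mu(\tau)\le B-m\log_2(4/\varepsilon),\qquad \Phi_\mu(\tau)\le16\varepsilon^{-2}D_q(B).
$$
Hence $D(B)\le17R^{4/3}D_q(B)^{1/3}$.

For data, take $H_l=2^{l+1}$, $A=\{i:q_i>R^2/n\}$, and now $\varepsilon=\Phi_\mu(R^2/n)/R^2\le1$. Then $|A|\le\varepsilon n$. The levels meeting $A$ have $2^l<n$, so their $H_l$ sum to at most $4n$. By (A.1) with $w=\varepsilon$,
$$
S_H(n)\le\varepsilon\{R^2+\log_2(1/\varepsilon)+6\}\lesssim_R\Phi_\mu(1/n)^{1/3}.
$$
Equations (3.1) and (3.2) give the cube-root bound.

For example 1, take $N=2^B$ equally frequent coordinates, with $R_1=1$ and all other radii zero. Then $D_q(B)=2^{-3B}$. Any admissible pair containing coordinate $1$ has $V_0=N$, so its naming cost is $\log_2(eN)>B$. Thus $D(B)=2^{-B}$, and the zero predictor attains this order.

For example 2, take $p_j\propto j^{-\alpha}$, again with $R_1=1$ and all other radii zero. Then $D_q(B)=p_14^{-B}$, and $V(x)\asymp x^{1/\alpha}$ for $x\ge1$. The pair $(\{1\},\tau)$ has distortion $\tau$ and cost $(\frac12+\frac1\alpha)\log_2(1/\tau)+O_\alpha(1)$. Hence $D(B)\asymp_\alpha4^{-\alpha B/(\alpha+2)}$. ∎

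**Lemma D.2 (Unavoidable names).** *Let $q_j\asymp j^{-(1+\chi)}$. There is $c_0>0$ such that the following hold for even $M$ and $W\ge M$, where $E_M$ is the set of even integers in $(M,2M]$.*

1. *If $V(1/p_j)\ge W$ on $E_M$ and $B<\frac M4\log_2(W/M)$, then $D(B)\ge c_0M^{-\chi}$.*
2. *If every frequency level meeting $E_M$ has at least $W$ members, then $S(n)\ge\min\{c_0M^{-\chi},\frac M{4n}\log_2(W/M)\}$.*

*Proof.* Choose $c_0$ so that $\sum_{j\notin A}q_j<c_0M^{-\chi}$ forces $|A\cap E_M|\ge M/4$. For an admissible pair and $j\in A$, we have $r_{k(j)}^2/\tau\ge1/p_j$. Thus $V_{k(j)}\ge W$ on $A\cap E_M$.

By monotonicity of $\psi$, counting only the members of $A\cap E_M$ cannot increase the naming cost. Each restricted level count is at most $M$, so each such member costs at least $\log_2(W/M)$. This proves the first claim. The same argument with $(a_l,N_l)$ proves the second. ∎

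**Proof of Theorem 3.3.** For $\tau\asymp M^{-(1+\chi)}$, integral comparison gives $\Phi_\mu(\tau)\asymp M^{-\chi}$ and $\mathcal B_\mu(\tau)=O(M)$. The known-order terms are $\Phi_\mu(1/n)\asymp n^{-\chi/(1+\chi)}$ and $D_q(B)\asymp B^{-\chi}$ (Yang and Li, Corollary 3.2). They are lower bounds for $S$ and $D$. Bounded values of $n$ or $B$ are absorbed into the constants.

**Step 1: arbitrary frequencies.** Lemma D.1 with $\tau=M^{-(1+\chi)}$ and $\varepsilon=M^{-\chi}$ gives distortion $O(M^{-\chi})$ with $O(M\ln(2M))$ bits.

For data, take $H_l=2^{l+1}$ and $A=\{j:q_j>R^2(\ln n)/n\}$. Then $\psi(a_l,H_l)\le a_l\log_2(2en)$, so $S_H(n)\lesssim\Phi_\mu((\ln n)/n)$. This proves item 3.

**Step 2: memory in items 1 and 2.** Put $\omega(M)=1$ in item 1 and $\omega(M)=\ln(eM)$ in item 2. Summing the frequency tail gives $V(1/p_M)\asymp M\omega(M)$.

Take $\tau=q_M$, $A=\{j:q_j>q_M\}$, and $k_0=k(M)$. All indices in $A$ are $O(M)$, and the distortion is $O(M^{-\chi})$. Moreover,
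$$
V_k\le4^{|k-k_0|}V_{k_0}\lesssim4^{|k-k_0|}M\omega(M).
$$
Apply (A.1) with $w=8^{-|k-k_0|}/\omega(M)$ to get
$$
\sum_k\psi(m_k,V_k)\le|A|\log_2\omega(M)+3\sum_{j\in A}|k(j)-k_0|+O(M).
$$
Since $R_j^2=q_j/p_j$, we have $|k(j)-k_0|\lesssim1+|\ln(M/j)|$. This sums to $O(M)$ over $A$. The total cost is $O(M\ln(2\omega(M)))$, which gives both memory upper bounds.

In item 2, Lemma D.2 with $W\asymp M\ln M$ and $M$ a large multiple of $B/\ln\ln B$ gives the matching lower bound.

**Step 3: data in items 1 and 2.** Set $\beta=0$ in item 1 and $\alpha=1$ in item 2. An index $j$ at frequency level $l$ satisfies $j\asymp(2^l(l+1)^{-\beta})^{1/\alpha}$. A large constant multiple of this sequence is therefore an envelope $H$, and $\sum_{l'\le l}H_{l'}\lesssim H_l$.

For $A=[M]$, (A.1) with $w=1$ gives $\sum_l\psi(a_l,H_l)=O(M)$. Hence $S_H(n)\lesssim M^{-\chi}+M/n$. Take $M=\lceil n^{1/(1+\chi)}\rceil$. ∎

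**Proof of Theorem 3.4.** Put $\alpha=1+\chi/2$ and $\gamma=(1+\chi)/\alpha>1$. Let $\tilde p_j=j^{-\alpha}/\zeta(\alpha)$ and $q_j=\kappa j^{-(1+\chi)}$, with $\kappa=R^24^{-\alpha}/\zeta(\alpha)$.

Define a permutation $\rho$ of $\mathbb N$ as follows. For even $j$, set $\rho(j)=2\lceil j^\gamma\rceil$. Assign the unused integers to the odd $j$ in increasing order, so that $\rho(j)\le j$ for odd $j$.

The easy profile pairs $q_j$ with $\tilde p_j$, and the hard profile pairs it with $\tilde p_{\rho(j)}$. Since $\rho(j)\le4j^\gamma$, all radii $\sqrt{q_j/p_j}$ are at most $R$. Both multisets agree exactly.

Theorem 3.3 gives the easy rate and the upper bound for the hard profile. In the hard profile, each $j\in E_M$ has $V(1/p_j)\ge\rho(j)\ge M^\gamma$. Its frequency level corresponds to an index interval $[y,2^{1/\alpha}y)$ containing $\rho(j)$, so that level has $\Omega(M^\gamma)$ members.

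Apply Lemma D.2 with $W\asymp M^\gamma$. Taking $M$ to be a large multiple of $B/\ln B$ gives the memory bound. Taking $M\asymp(n/\ln n)^{1/(1+\chi)}$ gives the data bound. ∎

## E Proof of Adaptation without an Ordering

**Step 1: states.** A *header* consists of an integer $1\le L\le\lceil\log_2(8n)\rceil$ with $(L+1)^2\le B$, and weights $w_0,\dots,w_L\in\{0,2^{-1},\dots,2^{-L}\}$ of sum at most $1/2$. Encode $L$ in unary with $L+1$ bits and each weight with $L$ bits. This is a prefix code of length $(L+1)^2$.

Attach to each header a public codebook as in Appendix C, with $2^{B-(L+1)^2}$ predictors. There are at most $2^B$ states in total. If no header exists, predict zero.

**Step 2: training.** Use three batches of size $n'=\lfloor n/3\rfloor$.

1. On the first batch, compute the threshold estimator for every permitted threshold vector.
2. On the second, compress each estimator into each header's codebook as in Lemma C.2. This gives $J=\exp(O(\ln^2n))$ candidates.
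3. On the third, select the candidate $f$ that minimizes the empirical mean of $(Y-\sigma(f(u)))^2$. Store its header and index.

The hold-out theorem of Györfi et al. (2002, Theorem 7.1) applies to $J$ fixed $[0,1]$-valued functions and labels in $[0,1]$. It bounds the selected function's expected squared $L^2$ error by twice the smallest error plus $O((1+\ln J)/n')$. Apply it conditionally on the seed and the first two batches. Since $\sigma$ is bi-Lipschitz on $[-R,R]$, it remains to exhibit one good candidate.

**Step 3: a good candidate.** Replace the given pair by $(A_\lambda,\lambda\tau)$, with $\lambda=\max\{4^9,R^2/(n'\tau)\}$. Put $x=R^2/(\lambda\tau)\le n'$ and $L=\lceil\log_2(8\max\{1,x\})\rceil$.

The new pair has $m\le x$ and $V_k\le x$. Whenever $m_k>0$, it also has $4^k<x$ and $w_k\ge1/(8x)$. Its weights therefore fit a header with this $L$.

Since $L+1\le5+\log_2^+(R^2/\tau)$, the new pair is reduced for sample size $n'$ and the remaining budget $B-(L+1)^2$. Lemmas C.2 and C.3, together with (C.2), give a candidate with expected loss $O_{R,\Lambda}(S_H(n)+\mathcal D(A,\tau))$. This proves the risk bound of Theorem 4.1.

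Finally, apply the power-law constructions of Appendix D with budget $B/2$. They have $\log^+(1/\tau)=O(\log B)$, so the header needs $O(\log^2B)$ bits and fits for all large $B$. Smaller budgets are absorbed into the constant. Also $(\ln^2n)/n=O(n^{-\chi/(1+\chi)})$. The learner therefore attains every rate in Theorems 3.3 and 3.4. ∎
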